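# The Optimal Approximation Factor for Agnostic Precision and Recall Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set predictor is judged by its precision and its recall, yet it is often trained on data that reveal only one relevant label per input. Cohen, Mansour, Moran and Shao showed that with such data a learner cannot match the best hypothesis in a benchmark class $\mathcal H$. They proved that the best achievable multiplicative factor lies between $1.05$ and $5$, and asked for its value. We show that it is exactly $1+1/\sqrt2$. A randomized predictor attains this factor from $O(\log(|\mathcal H|/\delta)/\varepsilon^2)$ examples, however many labels there are, and no smaller factor is possible even for two hypotheses. The proof follows the approach of Rothblum and Yona to multi-group learning. For every loss on sets, we show that the optimal factor is decided by a game on a single input, and that outcome indistinguishability turns a strategy for this game into a learner. We then solve the game for precision and recall.

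## 1 Introduction

Many prediction systems output a set: the films a user would enjoy, the people in a photograph, or the acceptable answers to a question. Such a prediction can fail in two ways. It can include irrelevant labels, which harms *precision*, and it can omit relevant ones, which harms *recall*. Training data rarely list all the relevant labels. More often we see one film that the user liked and learn nothing about the others.

Cohen, Mansour, Moran and Shao [CMMS24] introduced a PAC model for this situation. Every input has an unknown set of relevant labels, and an example consists of a random input and one uniformly random label from its set. The recall of a hypothesis can be estimated from such examples, but its precision in general cannot.

For an illustration, suppose that there are a few popular films and very many niche films, and that 59% of the observed labels are popular. Perhaps every user likes all the popular films and a few niche ones. Or perhaps 59% of the users like a single popular film and the others like every niche film. Unless a user appears twice, the two populations produce identically distributed data. Recommending only the popular films has perfect precision in the first population and almost none in the second.

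The agnostic guarantee must therefore be multiplicative. Writing $L$ for the sum of the precision and recall losses, we seek a predictor $\hat h$ with
$$L(\hat h)\le\alpha\cdot\min_{h\in\mathcal H}L(h)+\varepsilon .$$
Cohen et al. achieve $\alpha=5$ with $O(\log(|\mathcal H|/\delta)/\varepsilon^2)$ examples and prove a lower bound of $1.05$. They leave the optimal $\alpha$ as an open question. These are the best bounds that we know of.

We approach the question through the work of Rothblum and Yona [RY21] on multi-group agnostic learning. They use distributions supported on one individual to show that, for the losses they study, optimal predictions come from a local rule $f$ applied to the individual's outcome distribution. They then show that $f$ can be applied to a learned model, provided that the model is *outcome indistinguishable* (OI) from the truth. Their distinguishers evaluate the loss on a sample, so they assume uniform convergence. Precision violates this assumption, but we show that both steps have multiplicative versions that do not need it.

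### 1.1 Our contributions

We study two questions.

1. Which property of a loss determines the best factor that can be achieved from one label per example?
2. What is this factor for precision and recall, and is it attainable with a sample size independent of the number of labels?

We answer both.

1. Call a loss *$\alpha$-proper* if some rule, given only the distribution of the observed label, predicts within a factor $\alpha$ of the best fixed set under every explanation of that distribution. A loss is learnable with factor $\alpha$ if and only if it is $\alpha$-proper (Theorem 4.1).
2. For precision and recall, the optimal factor is
$$\alpha^\star=1+\frac1{\sqrt2}\approx1.707$$
(Theorem 4.2). A randomized predictor attains it with the same order of sample complexity that was known for the factor $5$. A deterministic predictor attains it with polynomially more examples. Both guarantees hold simultaneously on every member of a collection $\mathcal G$ of overlapping groups, at a cost polylogarithmic in $|\mathcal G|$.

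Most of the work lies in constructing the local rule. It outputs the $b$ most probable labels for a random $b$, whose distribution is defined by a fixed point.

### 1.2 Related work

The model and the question are due to [CMMS24]. The plan of isolating a local rule and transferring its guarantee with one distinguisher per group and hypothesis is due to [RY21]. Our distinguishers cannot compute the loss, so they test a linear upper bound on it instead.

OI was introduced by Dwork et al. [DKRRY21], building on multicalibration [HKRR18]. The OI learner that we use is standard. It combines exponential weights with the minimax argument of the forecasting literature [San03, GJNPR22].

Multiplicative factors also arise in density estimation, where the loss cannot be estimated either. There Yatracos's method [Yat85] gives the factor $3$, and Bousquet, Kane and Moran [BKM19] showed that the optimal factor for improper learners is $2$. Like theirs, our lower bound uses a birthday argument. We also use two classical facts. A decreasing distribution is a mixture of uniform distributions [Khi38], and the record times of a random permutation are independent [Rén62]. The second fact suggests the random partition in Appendix C.

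**Discussion.** Our learner is improper: it may predict any nonempty set of labels, including all of them. We study sample complexity and make no claim about running time. Cohen et al. also consider a Pareto objective, with separate targets for the two losses, which we do not address.

**Organization.** Section 2 describes the model and OI. Section 3 defines the single-input problem and gives the hard example. Section 4 states the main results and outlines their proofs. The appendices contain complete proofs.

## 2 Preliminaries

**Setup and notation.** The input space $\mathcal X$ is countable. The label space $Y$ is finite and arbitrarily large; Remark E.2 treats infinite $Y$. We write $\mathcal S$ for the family of nonempty subsets of $Y$, and $U_A$ for the uniform distribution on $A\in\mathcal S$. For a distribution $\mu\in\Delta(Y)$ and a function $\lambda:Y\to\mathbb R$, we write $\mu(\lambda)=\sum_y\mu(y)\lambda(y)$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Throughout,
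$$\kappa=1/\sqrt2,\qquad \alpha^\star=1+\kappa .$$

A hypothesis is a map $h:\mathcal X\to\mathcal S$. An instance consists of a distribution $\mathcal D$ on $\mathcal X$ and an arbitrary target $h^*:\mathcal X\to\mathcal S$. An example is a pair $(x,y)$ with $x\sim\mathcal D$ and $y\sim U_{h^*(x)}$.

### 2.1 Losses on sets

A loss is a function $\ell:\mathcal S\times\mathcal S\to[0,\infty)$ whose first argument is the true set. The *precision–recall loss* is
$$\ell(A,B)=\frac{|B\setminus A|}{|B|}+\frac{|A\setminus B|}{|A|}=2-\frac{|A\cap B|}{|B|}-U_A(B).$$
This is twice the scalar loss of [CMMS24], which does not affect multiplicative factors.

For a group $g\subseteq\mathcal X$, let
$$L_g(h)=\mathbb E_{x\sim\mathcal D}\big[1_g(x)\,\ell(h^*(x),h(x))\big].$$
For a randomized predictor, the expectation includes its coins. We write $L_g(\mathcal H)=\min_{h\in\mathcal H}L_g(h)$ and $L=L_{\mathcal X}$. Dividing $L_g$ by $\mathcal D(g)$ gives the loss conditioned on the group.

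### 2.2 Learning paradigms

We use a weak definition of learnability, which makes the lower bounds stronger. Our upper bounds give more than it requires.

**Definition 2.1 ($\alpha$-learnability).** A loss is *$\alpha$-learnable* if, for every $\mathcal X$, every finite $\mathcal H$ and every $\varepsilon>0$, there are a sample size $m$ and an algorithm whose output satisfies $\mathbb E L(\hat h)\le\alpha L(\mathcal H)+\varepsilon$ on every instance.

**Outcome indistinguishability.** A *model* $\tilde\mu$ assigns to each $x$ a finitely supported distribution over $\Delta(Y)$. It generates a label by drawing a forecast $\mu\sim\tilde\mu(x)$ and then $y\sim\mu$. A *distinguisher* is a real function $\Lambda(x,\mu,y)$. It has *width* $K$ if, for each $(x,\mu)$, its values lie in an interval of length $K$.

**Definition 2.2 (OI, one-sided form).** A model is *$(\mathcal A,\tau)$-OI* if every $\Lambda\in\mathcal A$ satisfies
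$$\mathbb E_{x\sim\mathcal D}\,\mathbb E_{\mu\sim\tilde\mu(x)}\Big[U_{h^*(x)}\big(\Lambda(x,\mu,\cdot)\big)-\mu\big(\Lambda(x,\mu,\cdot)\big)\Big]\le\tau .$$

**Theorem 2.3.** Let $\mathcal A$ be a finite family of distinguishers of width $K$. From $m\ge 32K^2\tau^{-2}\ln(|\mathcal A|/\delta)$ examples, one can learn a model that is $(\mathcal A,\tau)$-OI with probability at least $1-\delta$.

Appendix B includes the proof, since we rely on the bound being independent of $|Y|$.

## 3 Prediction on a single input

Suppose that the true set $A$ is random, and that we are told only its *label distribution* $\mu=\mathbb E\,U_A$. Many random sets share the same $\mu$, and we want one prediction that is good for all of them.

**Definition 3.1 ($\alpha$-proper).** A loss is *$\alpha$-proper* if there is a rule $f:\Delta(Y)\to\Delta(\mathcal S)$ such that, for every $\mu$, every random set $A$ with label distribution $\mu$ and every $C\in\mathcal S$,
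$$\mathbb E_A\,\mathbb E_{B\sim f(\mu)}\,\ell(A,B)\le\alpha\,\mathbb E_A\,\ell(A,C).$$

This is a multiplicative analogue of the $f$-proper losses of [RY21]. The next definition gives witnesses for and against it.

**Definition 3.2 (Certificates and obstructions).** A rule $f$ has *$\alpha$-certificates of width $K$* if, for every $\mu$ and $C$, there is a function $\lambda_{\mu,C}:Y\to\mathbb R$, with values in an interval of length $K$, such that
$$\mathbb E_{B\sim f(\mu)}\ell(A,B)-\alpha\,\ell(A,C)\le U_A(\lambda_{\mu,C})-\mu(\lambda_{\mu,C})\qquad\text{for all }A\in\mathcal S.\tag{1}$$
An *$\alpha$-obstruction* is a random pair of sets $(A,C)$ such that $\mathbb E[U_A\mid C]$ does not depend on $C$, and
$$\min_{B\in\mathcal S}\mathbb E\,\ell(A,B)>\alpha\,\mathbb E\,\ell(A,C).$$

Averaging (1) over $A$ shows that certificates imply properness. In an obstruction, the competitor $C$ has useful information about $A$ that one label does not reveal.

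**Proposition 3.3.** For every $\alpha<\alpha^\star$, the precision–recall loss on a suitable finite $Y$ has an $\alpha$-obstruction in which $C$ takes two values.

The obstruction mixes the two populations from the introduction, with a fraction $2-\sqrt2$ of popular labels. Appendix A gives the calculation.

## 4 Properness $\iff$ learnability via OI

**Theorem 4.1.** Fix a finite $Y$ and $\alpha\ge1$. A loss is $\alpha$-learnable if and only if it is $\alpha$-proper.

Our main result determines the threshold for precision and recall. Its constants do not depend on $Y$.

**Theorem 4.2.** Consider the precision–recall loss. Let $\mathcal H$ and $\mathcal G$ be finite, and let $\varepsilon,\delta\in(0,1/2)$.

1. From $O(\varepsilon^{-2}\log(|\mathcal H||\mathcal G|/\delta))$ examples, one can learn a randomized predictor $\hat h$ such that, with probability at least $1-\delta$,
$$L_g(\hat h)\le\alpha^\star L_g(\mathcal H)+\varepsilon\qquad\text{for all }g\in\mathcal G.$$
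2. The same guarantee holds for a deterministic predictor learned from
$$O\big(\varepsilon^{-4}\log(|\mathcal G|/\delta)\log(|\mathcal H||\mathcal G|/(\varepsilon\delta))\big)$$
examples.
3. For every $\alpha\in[1,\alpha^\star)$ there are a finite $Y$, a class $\mathcal H$ of two hypotheses and $\varepsilon_0>0$ with the following property. For every learner and every sample size, some instance has $\mathbb E L(\hat h)\ge\alpha L(\mathcal H)+\varepsilon_0$.

Taking $\mathcal G=\{\mathcal X\}$ answers the question of [CMMS24]. Since the loss is at most $2$, part 3 also excludes high-probability guarantees whenever $\varepsilon+2\delta<\varepsilon_0$.

The theorems rest on three lemmas.

**Lemma 4.3.** A loss that is not $\alpha$-proper has an $\alpha$-obstruction. Given an $\alpha$-obstruction $(A,C)$, let $\mathcal H$ consist of the constant hypotheses on $\mathbb N$ given by the values of $C$. Then there is $\varepsilon_0>0$ such that every learner, with any sample size, has $\mathbb E L(\hat h)\ge\alpha L(\mathcal H)+\varepsilon_0$ on some instance.

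**Lemma 4.4.** Every $\alpha$-proper loss has a rule with $\alpha$-certificates of some finite width. Given certificates of width $K$, Algorithm 1 uses $O(K^2\varepsilon^{-2}\log(|\mathcal H||\mathcal G|/\delta))$ examples. With probability at least $1-\delta$, its output satisfies $L_g(\hat h)\le\alpha L_g(\mathcal H)+\varepsilon$ for all $g\in\mathcal G$.

**Lemma 4.5.** For every finite $Y$, the precision–recall loss has a rule with $\alpha^\star$-certificates of width $432$.

Lemmas 4.3 and 4.4 give Theorem 4.1, because losses on a finite $Y$ are bounded. Lemmas 4.4 and 4.5 give part 1 of Theorem 4.2, and Proposition 3.3 and Lemma 4.3 give part 3. Appendix E derives part 2 from part 1.

> **Algorithm 1:** $\mathtt{SetLearner}_{f,\lambda}(\varepsilon,\delta,\mathcal H,\mathcal G)$
>
> 1. For each $g\in\mathcal G$ and $h\in\mathcal H$, define $\Lambda_{g,h}(x,\mu,y)=1_g(x)\,\lambda_{\mu,h(x)}(y)$. Let $\mathcal A$ be the family of these distinguishers.
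> 2. Use Theorem 2.3 to learn an $(\mathcal A,\varepsilon)$-OI model $\tilde\mu$.
> 3. Return the predictor that, on input $x$, draws $\mu\sim\tilde\mu(x)$ and outputs $B\sim f(\mu)$.

### 4.1 Overview of Lemmas 4.3 and 4.4

For the lower bound, we draw $C$ once and give each input its own independent copy of $A$ conditioned on $C$. If the domain is large, no input repeats. The learner then has no information about $C$, so it faces exactly the single-input problem.

For the upper bound, the rule $f$ would be competitive if labels came from the model. Inequality (1) bounds the cost of a wrong model by the difference between two expectations of one bounded function, taken over a real label and over a modeled label. OI controls this difference, so the learner never needs to estimate precision.

### 4.2 Overview of Lemma 4.5

Sort the labels by decreasing probability. One explanation of $\mu$ is that $A$ consists of the first $s$ labels, where $s$ is drawn from a distribution $\nu$ determined by $\mu$. This explanation maximizes $\Pr[y\in A]$ for every label $y$ at once, so it bounds the precision of any competitor.

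Our rule outputs the first $b$ labels. Suppose that the competitor is also an initial segment, whose size has distribution $w$. We form the measure $\kappa\nu+w/2$, discard its excess mass $\kappa-1/2$ from the smallest sizes, and draw $b$ from what remains. We choose $w$ to be a best response to this rule.

The analysis has three steps.

1. We cut the possible sizes into random intervals, so that sizes $i\le j$ share an interval with probability $i/j$. All the precision and recall terms become probabilities, and the comparison reduces to an inequality about two sequences (Lemma D.1).
2. The best-response condition limits the mass that the rule places on any one size. This lets us pass from initial segments to arbitrary competitors.
3. We truncate the resulting certificate so that its width is an absolute constant.

## A Proofs of Proposition 3.3 and Lemma 4.3 (obstructions)

**Proof of Proposition 3.3.** Let $Y$ be the disjoint union of $S$ and $T$, where $|S|=N$ and $|T|=N^3$. Put $k=\lfloor\kappa N\rfloor$ and $a=N/(N+k)$. As $N\to\infty$, we have $a\to1/\alpha^\star=2-\sqrt2$. Draw $(A,C)$ as follows.

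- With probability $a$, let $C=S$, and let $A$ be $S$ together with a uniformly random $k$-subset of $T$.
- Otherwise let $C=Y$. In this case $A$ is a uniformly random singleton in $S$ with probability $a$, and $A=T$ with probability $1-a$.

Given either value of $C$, the label distribution $\mu$ spreads mass $a$ uniformly on $S$ and mass $1-a$ uniformly on $T$. The expected loss of $C$ is $1-a$ in the first case and $a+o(1)$ in the second. Hence
$$\mathbb E\,\ell(A,C)=2a(1-a)+o(1).$$

For a fixed set $B$,
$$\mathbb E\,\ell(A,B)=2-\mu(B)-\frac1{|B|}\sum_{y\in B}\Pr[y\in A].$$
Here $\Pr[y\in A]$ is $a+o(1)$ on $S$, and it is the smaller value $(1-a)^2+o(1)$ on $T$.

If $|B\cap T|\le N^2$, then $\mu(B)\le a+1/N$, and the loss is at least $2(1-a)-o(1)$. Otherwise at most a $1/N$ fraction of $B$ lies in $S$, and the loss is at least $1-(1-a)^2-o(1)$. At $a=2-\sqrt2$ we have $1-(1-a)^2=2(1-a)$. Therefore
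$$\frac{\min_B\mathbb E\,\ell(A,B)}{\mathbb E\,\ell(A,C)}\ge\frac1a-o(1)=\alpha^\star-o(1).\qquad\blacksquare$$

**Proof of Lemma 4.3.** If the loss is not $\alpha$-proper, then for some $\mu$ no choice of $f(\mu)$ works. The laws of $A$ with label distribution $\mu$ form a polytope. Consider the finite game in which one player chooses $B$, the other chooses $C$ and a vertex of this polytope, and the payoff to the second player is $\mathbb E[\ell(A,B)-\alpha\ell(A,C)]$. Its value is positive. By the minimax theorem, an optimal mixed strategy of the second player defines an obstruction.

Now fix an obstruction. Draw $C$, and then draw the sets $h^*(x)$ independently from the law of $A$ given $C$. Let $\mathcal D$ be uniform on $[N]$. Averaged over this random instance, $L(\mathcal H)$ is at most $\mathbb E\,\ell(A,C)$.

Let $x_1,\dots,x_m$ be the training inputs and $x_0$ a test input. They are distinct with probability at least $1-(m+1)^2/N$. Condition on any distinct values for them. The training labels are then i.i.d. from $\mu=\mathbb E\,U_A$, independently of $(C,h^*(x_0))$. So the prediction at $x_0$ is independent of $h^*(x_0)$, which gives
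$$\mathbb E L(\hat h)\ge\Big(1-\frac{(m+1)^2}{N}\Big)\min_B\mathbb E\,\ell(A,B).$$
Let $\varepsilon_0$ be half the gap in the definition of the obstruction, and take $N$ large. Then $L(\hat h)-\alpha L(\mathcal H)$ has mean at least $\varepsilon_0$ over the random instance, and hence on some fixed instance. $\blacksquare$

## B Proofs of Theorem 2.3 and Lemma 4.4 (properness $\to$ learnability)

**Proof of Theorem 2.3.** Put $\bar\Lambda(x,\mu,y)=\Lambda(x,\mu,y)-\mu(\Lambda(x,\mu,\cdot))$, which lies in $[-K,K]$. We first show that, for every distribution $q$ on $\mathcal A$, there is a model $\tilde\mu_q$ with
$$\mathbb E_{\mu\sim\tilde\mu_q(x)}\,\mathbb E_{\Lambda\sim q}\,\bar\Lambda(x,\mu,y)<\tau/2\qquad\text{for all }x,y.\tag{2}$$
Fix $x$, and let $z_\mu=\mathbb E_{\Lambda\sim q}\bar\Lambda(x,\mu,\cdot)\in\mathbb R^Y$. Suppose that the convex hull of these vectors misses $(-\infty,\tau/2)^Y$. A separating hyperplane then gives $\mu'\in\Delta(Y)$ with $\mu'(z_\mu)\ge\tau/2$ for every $\mu$. This contradicts $\mu'(z_{\mu'})=0$, and (2) follows.

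Run exponential weights over $\mathcal A$. In round $i$, with current weights $q_i$, give $\Lambda$ the gain
$$\mathbb E_{\mu\sim\tilde\mu_{q_i}(x_i)}\bar\Lambda(x_i,\mu,y_i).$$
By (2) and the standard regret bound, every $\Lambda$ has average gain at most $\tau/2+K\sqrt{2\ln|\mathcal A|/m}$.

Output the uniform mixture of the models $\tilde\mu_{q_i}$. For this mixture, the quantity in Definition 2.2 is the average of the conditional expectations of the gains given the past. By Azuma's inequality and a union bound, with probability at least $1-\delta$ it exceeds the average gain by at most $K\sqrt{2\ln(|\mathcal A|/\delta)/m}$ for every $\Lambda$. The total is at most $\tau$. $\blacksquare$

**Proof of Lemma 4.4.** Let $f$ witness $\alpha$-properness. Fix $\mu$ and $C$, and let $u_A$ be the left side of (1). The linear program
$$\max\Big\{\sum_Aq_Au_A\ :\ q\ge0,\ \sum_Aq_AU_A=\mu\Big\}$$
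is feasible and has value at most $0$. Its dual minimizes $\mu(\lambda)$ subject to $U_A(\lambda)\ge u_A$ for all $A$. An optimal $\lambda$ has $\mu(\lambda)\le0$, so it satisfies (1).

The constraints for singletons show that the dual region contains no line, so we may take $\lambda$ to be a vertex. A vertex solves a nonsingular linear system whose matrix comes from a finite list and whose right side is bounded by $(1+\alpha)\max\ell$. The width is therefore bounded uniformly in $\mu$ and $C$.

For the second statement, apply (1) with $A=h^*(x)$ and $C=h(x)$. Multiply by $1_g(x)$, and average over $x$ and $\mu\sim\tilde\mu(x)$. The left side becomes $L_g(\hat h)-\alpha L_g(h)$. The right side becomes the quantity in Definition 2.2 for $\Lambda_{g,h}$, which is at most $\varepsilon$ when the model is OI. Theorem 2.3 gives the sample size. $\blacksquare$

## C Proof of Lemma 4.5 (the optimal local rule)

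In Appendices C and D we write $\alpha$ for $\alpha^\star$.

### C.1 The rule

Fix $\mu$. Name the labels $1,\dots,n$ so that $\mu_1\ge\dots\ge\mu_n$, and put $\mu_{n+1}=0$. Define
$$\nu_k=k(\mu_k-\mu_{k+1}),\qquad \pi_k=\sum_{i\ge k}\nu_i=k\mu_k+\sum_{i>k}\mu_i,\qquad \Pi_c=\sum_{k\le c}\pi_k .$$
Then $\nu$ is a distribution on $[n]$, and for $s\sim\nu$,
$$\mu([c])=\mathbb E\,\frac{s\wedge c}{s},\qquad\Pi_c=\mathbb E\,(s\wedge c).\tag{3}$$

For a distribution $t$ on $[n]$ and $c,y\in[n]$, let
$$e_c(y)=\frac\alpha c-\sum_{b\ge y}\frac{t_b}{b\vee c}\in\Big[\frac\kappa c,\frac\alpha c\Big],\qquad\gamma_c(y)=\alpha\mu_y+\pi_y\,e_c(y),$$
and let
$$F(c)=\sum_{y\le c}\gamma_c(y)=\alpha\mu([c])+\alpha\frac{\Pi_c}{c}-\sum_bt_b\frac{\Pi_{b\wedge c}}{b\vee c}.\tag{4}$$

Given a distribution $w$ on $[n]$, define $t$ through its upper tails:
$$\sum_{b\ge k}t_b=\min\Big\{1,\ \kappa\pi_k+\frac12\sum_{c\ge k}w_c\Big\}.\tag{5}$$
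This is a distribution because $\kappa+1/2>1$. It satisfies $t_k\le\kappa\nu_k+w_k/2$.

The resulting function $F$ depends continuously on $w$. By Kakutani's fixed point theorem, we can choose $w$ to be supported on the maximizers of its own $F$. Fix such a $w$ and the corresponding $t$.

**The rule $f(\mu)$ outputs $B=[b]$, where $b\sim t$.** Write
$$v=\max_cF(c),\qquad R=\sum_bt_b\,\mu([b]).$$

### C.2 Two properties of the rule

**Claim C.1.** We have $R\ge\kappa/2$ and $\alpha\le v\le2\kappa+R$.

*Proof.* Let $s,s'\sim\nu$, $c\sim w$ and $b\sim t$ be independent. By (3) and (5),
$$R\ge\Pr[b\ge s]\ge\kappa\Pr[s'\ge s]\ge\kappa/2 .$$
Also $v\ge F(n)\ge\alpha$, since $\Pi_b\le\Pi_n$.

For the upper bound, cut $[n]$ between $k-1$ and $k$ with probability $1/k$, independently for $k=2,\dots,n$. Two points $i\le j$ lie in the same cell with probability $\prod_{k=i+1}^j(1-1/k)=i/j$.

Number the cells $1,2,\dots$, starting from the one that contains $n$, and let $I(k)$ be the number of the cell of $k$. For fixed $s,b,c$,
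$$\Pr[I(c)\le I(s)]=\frac{s\wedge c}{s},\qquad\Pr[I(s)\le I(b)=I(c)]=\frac{s\wedge b\wedge c}{b\vee c}.\tag{6}$$
To check the second identity, note that if $s\ge b\wedge c$, the event says that $b$ and $c$ share a cell. Otherwise it says that $s$ and $b\vee c$ share a cell.

Let $p_j,q_j,r_j$ be the masses of cell $j$ under $\nu,w,t$, and let $P_j,Q_j,\phi_j$ be their partial sums. By (5), $\phi_j=\min\{1,\kappa P_j+Q_j/2\}$. The choice of $w$ gives $v=\mathbb E_{c\sim w}F(c)$. So (3), (4) and (6) yield
$$v-R=\mathbb E\sum_j\big(\alpha p_jQ_j+\alpha q_jP_j-P_jq_jr_j-p_j\phi_j\big),$$
where the expectation is over the cuts. Since $\sum_j(p_jQ_j+q_jP_j)=1+\sum_jp_jq_j$,
$$v-R=\alpha-\mathbb E\sum_j\big(p_j\phi_j+P_jq_jr_j-\alpha p_jq_j\big).$$
By Lemma D.1, the sum is always at least $1-\kappa$. Thus $v-R\le2\kappa$. $\blacksquare$

**Claim C.2.** For every $k<n$, we have $t_k\pi_{k+1}\le\alpha\nu_k$. If $v>\alpha+1/20$, then also $t_k\le175\,\nu_k$.

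*Proof.* If $w_k=0$, then $t_k\le\kappa\nu_k$ and both statements hold. So assume $w_k>0$, which implies $F(k)=v$.

Put $\beta_c=\sum_{b\ge c}t_b/b$ and $\xi_c=\Pi_{c-1}+c\pi_c$. As $\pi$ is nonincreasing,
$$\xi_c\ge(2c-1)\pi_c,\qquad\xi_{c+1}-\xi_c\le2\pi_c.\tag{7}$$
Let $\Psi(c)=c(F(c)-v)$, with $\Psi(0)=0$. When the argument goes from $c-1$ to $c$, the quantity $c\mu([c])+\Pi_c$ increases by $1+(2c-1)\mu_c$. The quantity $c\,\Pi_{b\wedge c}/(b\vee c)$ increases by $\xi_c/b$ if $b\ge c$, and is unchanged otherwise. Hence
$$\Delta_c:=\Psi(c)-\Psi(c-1)=\alpha(2c-1)\mu_c-(v-\alpha)-\beta_c\xi_c .$$

Since $\Psi\le0$ and $\Psi(k)=0$, we have $\Delta_k\ge0\ge\Delta_{k+1}$. The first inequality, together with $v\ge\alpha$ and (7), gives $\beta_k\pi_k\le\alpha\mu_k$. Next, $\Delta_k\ge\Delta_{k+1}$ and $\beta_k-\beta_{k+1}=t_k/k$ give
$$\frac{t_k}{k}\,\xi_{k+1}\le\alpha(2k+1)(\mu_k-\mu_{k+1})-2\alpha\mu_k+\beta_k(\xi_{k+1}-\xi_k).$$
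By (7), the last term is at most $2\beta_k\pi_k\le2\alpha\mu_k$. Therefore
$$t_k\,\xi_{k+1}\le\alpha(2k+1)\nu_k.\tag{8}$$
The first statement follows from (7) and (8).

If $F(k)=v>\alpha+1/20$, then (4) gives $\xi_{k+1}\ge\Pi_k\ge k/(20\alpha)$. So (8) gives $t_k\le60\alpha^2\nu_k\le175\,\nu_k$. $\blacksquare$

It follows that $\gamma_c$ is nonincreasing for every $c$. Indeed, for $y<n$,
$$\gamma_c(y)-\gamma_c(y+1)=\frac{\alpha\nu_y}{y}+\nu_y\,e_c(y)-\frac{\pi_{y+1}t_y}{y\vee c}\ge0.\tag{9}$$

### C.3 The certificate

Fix $C\in\mathcal S$, and let $c=|C|$ and $d=250c$. For $y\in[n]$, define a function on labels by
$$\chi_y(z)=(y\wedge d)\,1[z=y]+1[z>y\wedge d].$$
Every $A\in\mathcal S$ satisfies $1_A(y)\le U_A(\chi_y)$, because $A$ has at most $y\wedge d$ elements in $[y\wedge d]$. Set
$$\lambda(z)=\alpha1_C(z)-\Pr_{b\sim t}[z\le b]+\sum_{y\in C}e_c(y)\chi_y(z).$$
Since $0\le e_c\le\alpha/c$, we have $-1\le\lambda\le252\alpha<431$. So the width is at most $432$.

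For every $A$, the definition of the loss gives
$$\mathbb E_b\,\ell(A,[b])-\alpha\ell(A,C)=-2\kappa+\alpha U_A(C)-\mathbb E_bU_A([b])+\sum_{y\in A}\Big(\frac{\alpha1_C(y)}{c}-\sum_{b\ge y}\frac{t_b}{b}\Big).$$
The last summand is at most $e_c(y)$ for $y\in C$, and at most $0$ otherwise. The whole expression is thus at most $U_A(\lambda)-2\kappa$. To prove (1), it remains to show that $\mu(\lambda)\le2\kappa$.

We have
$$\mu(\lambda)=\sum_{y\in C}\hat\gamma(y)-R,\qquad\text{where }\ \hat\gamma(y)=\alpha\mu_y+e_c(y)\,\mu(\chi_y).$$
For $y\le d$ we have $\mu(\chi_y)=\pi_y$, so $\hat\gamma(y)=\gamma_c(y)$. For $y>d$ we have $\mu(\chi_y)=\pi_d-d(\mu_d-\mu_y)$, so
$$\hat\gamma(y)-\gamma_c(d)=\pi_d\big(e_c(y)-e_c(d)\big)-\big(\alpha+d\,e_c(y)\big)(\mu_d-\mu_y)\le\sum_{b=d}^{y-1}\frac{t_b-250\kappa\,\nu_b}{b}.\tag{10}$$

*Case $v>\alpha+1/20$.* Since $250\kappa>175$, Claim C.2 shows that (10) is at most $0$. By (9), every $y>c$ then has $\hat\gamma(y)\le\gamma_c(c)$, while every $y\le c$ has $\hat\gamma(y)\ge\gamma_c(c)$. Exchanging $C\setminus[c]$ for $[c]\setminus C$ gives $\sum_{y\in C}\hat\gamma(y)\le F(c)\le v$. By Claim C.1, $\mu(\lambda)\le v-R\le2\kappa$.

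*Case $v\le\alpha+1/20$.* The right side of (10) is at most $1/d$. The same exchange gives $\sum_{y\in C}\hat\gamma(y)\le v+1/250$. Since $R\ge\kappa/2$,
$$\mu(\lambda)\le\alpha+\frac1{20}+\frac1{250}-\frac\kappa2<1.41<2\kappa .$$

This proves Lemma 4.5. $\blacksquare$

## D An inequality for two sequences

**Lemma D.1.** Let $(p_j)$ and $(q_j)$ be finite probability vectors with partial sums $P_j$ and $Q_j$. Let $\phi_j=\min\{1,\kappa P_j+Q_j/2\}$, with $\phi_0=0$, and let $r_j=\phi_j-\phi_{j-1}$. Then
$$\sum_jT_j\ge1-\kappa,\qquad\text{where }\ T_j=p_j\phi_j+P_jq_jr_j-\alpha p_jq_j .$$

We first bound the terms that come before $\phi_j$ reaches $1$, and then add the rest. Put $\theta=\kappa-1/2$, and for $Q\in(0,1]$ define
$$\Gamma_Q(x)=\frac{\kappa x^2}{2Q}+\frac{Q-x}{2}-\frac{1-\kappa}{2}.$$

**Claim D.2.** If $0\le x\le P\le1$ and $0\le r\le\kappa x+Q/2$, then $(\kappa-x)(r-\tfrac12)\le\Gamma_Q(P)$.

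*Proof.* Suppose first that $x\ge\kappa$. The left side is at most $(P-\kappa)/2$. By the AM–GM inequality, $\Gamma_Q(P)\ge\sqrt\kappa\,P-P/2-(1-\kappa)/2$. The second bound exceeds the first by $\theta-(1-\sqrt\kappa)P$, which is positive since $\theta>0.2$ and $1-\sqrt\kappa<0.16$.

Now suppose that $x<\kappa$. The left side is at most
$$H(x)=(\kappa-x)\Big(\kappa x+\frac{Q-1}2\Big).$$
We show that $H(z)\le\Gamma_Q(z)$ for all $z>0$. Writing $z=2\theta a$ and $Q=2\theta b$,
$$\frac{\Gamma_Q(z)-H(z)}{z}=\frac\kappa2\cdot\frac ab+\frac{1-\kappa}2\cdot\frac ba+\frac12\cdot\frac1a+(1-\kappa)\,a+\theta\,b-\frac32 .$$
Apply $u\ge1+\ln u$ to each of $a/b$, $b/a$, $1/a$, $a$ and $b$. The five coefficients sum to $3/2$ and the logarithms cancel, so the expression is nonnegative.

The convex parabola $\Gamma_Q$ is smallest at $\kappa Q$. The concave parabola $H$ is largest at $\kappa(1-Q/2)$, where it equals $\kappa Q^2/8$. There are three cases.

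- If $x\ge\kappa Q$, then $H(x)\le\Gamma_Q(x)\le\Gamma_Q(P)$.
- If $x<\kappa Q$ and $Q\le2/3$, then $H$ increases on $[0,\kappa Q]$. So $H(x)\le H(\kappa Q)\le\Gamma_Q(\kappa Q)\le\Gamma_Q(P)$.
- If $Q>2/3$, then
$$\Gamma_Q(P)-H(x)\ge\Big(\frac12-\frac\kappa4\Big)Q-\frac{1-\kappa}2-\frac{\kappa Q^2}{8}\ge\Big(\frac12-\frac{3\kappa}8\Big)\frac23-\frac{1-\kappa}2=\frac\kappa4-\frac16>0.\qquad\blacksquare$$

**Claim D.3.** Let $(p_j)$ and $(q_j)$ be finite nonnegative sequences with totals $P,Q\le1$. Define $T_j$ using the uncapped values $\phi_j=\kappa P_j+Q_j/2$ and $r_j=\kappa p_j+q_j/2$. Then
$$\sum_jT_j\ge PZ-\frac{Z^2}2-\theta Z\qquad\text{for every }Z\in[Q,1].$$

*Proof.* Appending $N$ terms with $p_j=0$ and $q_j=(Z-Q)/N$ adds at most $1/(2N)$ to the sum. Letting $N\to\infty$, it suffices to treat $Z=Q$. If $Q=0$, every $T_j$ is nonnegative, so assume $Q>0$.

We use the identities
$$\sum_jp_jP_j=\frac12\Big(P^2+\sum_jp_j^2\Big),\qquad\sum_jp_jQ_j=PQ+\sum_jp_jq_j-\sum_jq_jP_j .$$
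They give
$$\sum_jT_j=\frac{\kappa P^2}2+\frac{PQ}2+\sum_j\Big[\frac\kappa2p_j^2-\Big(\kappa+\frac12\Big)p_jq_j-\frac{P_jq_j}2+P_jq_jr_j\Big].$$
Since $p_j^2\ge2p_jq_j-q_j^2$ and $\kappa r_j=p_j/2+\kappa q_j/2$, the bracket is at least
$$q_j\Big[-\kappa r_j-\frac{P_j}2+P_jr_j\Big]=-q_j\Big[\frac\kappa2+(\kappa-P_j)\Big(r_j-\frac12\Big)\Big].$$
As $r_j\le\kappa P_j+Q/2$, Claim D.2 bounds this below by $-q_j[\kappa/2+\Gamma_Q(P)]$. Summing over $j$,
$$\sum_jT_j\ge\frac{\kappa P^2}2+\frac{PQ}2-\frac{\kappa Q}2-Q\,\Gamma_Q(P)=PQ-\frac{Q^2}2-\theta Q.\qquad\blacksquare$$

**Proof of Lemma D.1.** Let $J$ be the first index with $\phi_J=1$. Write
$$P=P_{J-1},\quad p=p_J,\quad q=q_J,\quad r=r_J,\quad\bar p=1-P_J,\quad\bar q=1-Q_J .$$
From $r=1-\kappa P_{J-1}-Q_{J-1}/2$ and $\kappa P_J+Q_J/2\ge1$ we get
$$r\le\kappa p+\frac q2,\qquad\bar p\le1-\kappa,\qquad\theta=\kappa(p+\bar p)+\frac{q+\bar q}2-r.\tag{11}$$

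The terms from $J$ onward satisfy
$$\sum_{j\ge J}T_j\ge1-P+(1-\bar p)qr-\alpha pq-\alpha\bar p\bar q .$$
For any $u\in[0,q+\bar q]$, Claim D.3 with $Z=1-u$ gives
$$\sum_{j<J}T_j\ge P-\kappa+u(1-P+\theta)-\frac{u^2}2 .$$
Add the two bounds, and substitute $1-P=p+\bar p$ and the identity in (11). This gives
$$\sum_jT_j-(1-\kappa)\ge E(u):=(\alpha p-r)(u-q)+\alpha\bar p\,(u-\bar q)+\frac{u(q+\bar q-u)}2-\bar p\,qr .$$
It remains to find $u$ with $E(u)\ge0$.

If $\alpha p\ge r$, then $E(q+\bar q)=(\alpha p-r)\bar q+\bar p\,q(\alpha-r)\ge0$.

Suppose instead that $\alpha p<r$. By (11), $r-\alpha p\le q/2$ and $r\le\kappa r/\alpha+q/2$. The latter says that $r\le\alpha q/2$. Since $(1-\kappa)\alpha=1/2$, it follows that $\bar p\,r\le q/4$. If $q\ge\bar q$, then
$$E(q)=\bar p\,(\alpha-r)(q-\bar q)+\bar q\Big(\frac q2-\bar p\,r\Big)\ge0 .$$
If $q<\bar q$, then
$$E(\bar q)\ge-\frac q2(\bar q-q)+\frac{q\bar q}2-\frac{q^2}4=\frac{q^2}4\ge0.\qquad\blacksquare$$

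## E Proof of Theorem 4.2, part 2 (deterministic predictors)

Fixing the predictor's coins independently at each input is harmless when every input has small probability. An input of large probability appears many times in the sample, and we handle it with the following lemma.

**Lemma E.1.** Let $A\in\mathcal S$ be unknown, and let $\mathcal C\subseteq\mathcal S$ be finite. Suppose that we are given numbers $\rho(C)\ge0$ with $U_A(C)-\eta\le\rho(C)\le U_A(C)$ for all $C\in\mathcal C$. Then we can choose a set $B$ deterministically so that
$$\ell(A,B)\le\alpha^\star\ell(A,C)+85\eta\qquad\text{for all }C\in\mathcal C .$$

*Proof.* Let $s=|A|$, so that $\ell(A,C)=2-U_A(C)(1+s/|C|)$. Define
$$\ell_u(C)=2-\rho(C)\big(1+u/|C|\big).$$
This is affine and nonincreasing in $u$, and $\ell(A,C)\le\ell_s(C)$. We first find $B$ with
$$\ell(A,B)\le\tfrac53\min\{1,\ell_s(C)\}\qquad\text{for all }C\in\mathcal C.\tag{12}$$
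If every $\rho(C)$ is zero, then $B=Y$ works. Otherwise let $\hat s$ be the minimum of $|C|/\rho(C)$ over the sets with $\rho(C)>0$. Then $s\le\hat s$, because $sU_A(C)\le|C|$. Also $\ell_{\hat s}(C)\ge1-\rho(C)\ge0$ for all $C$. Let $C^*$ minimize $\ell_{\hat s}$.

- If $\rho(C^*)\ge1/3$, take $B=C^*$. The inequality $\ell_u(C^*)\le\frac53\ell_u(C)$ holds at $u=0$ and at $u=\hat s$, and hence at $u=s$. Also $\ell_s(C^*)\le\ell_0(C^*)\le5/3$.
- If $\rho(C^*)<1/3$, take $B=Y$. Its loss is at most $1$, while $\ell_s(C)\ge\ell_{\hat s}(C)\ge\ell_{\hat s}(C^*)>2/3$.

This proves (12). If $U_A(C)\ge1/50$, then $s/|C|\le50$, so $\ell_s(C)\le\ell(A,C)+51\eta$ and (12) gives the claim. Otherwise $\alpha^\star\ell(A,C)\ge0.98\,\alpha^\star>5/3$, and (12) gives the claim again. $\blacksquare$

**Proof of part 2.** Set
$$\eta=\frac\varepsilon{255},\qquad\zeta=\frac{\varepsilon^2}{18\ln(4|\mathcal G|/\delta)},\qquad n_0=\Big\lceil\frac2{\eta^2}\ln\frac{24|\mathcal H|}{\zeta\delta}\Big\rceil .$$
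Draw $\lceil2n_0/\zeta\rceil$ examples, and let $V$ be the set of inputs that occur at least $n_0$ times. Then $|V|\le3/\zeta$. By a Chernoff bound, $V$ contains every input of mass at least $\zeta$, except with probability $e^{-n_0/4}/\zeta\le\delta/4$.

*Inputs in $V$.* Conditioned on the sequence of inputs, the labels at $x$ are i.i.d. from $U_{h^*(x)}$. By Hoeffding's inequality, except with probability $\delta/4$, the empirical estimates of $U_{h^*(x)}(h(x))$ are accurate to within $\eta/2$ for all $x\in V$ and $h\in\mathcal H$. Subtract $\eta/2$ from each estimate, replace negative values by $0$, and define $\hat h(x)$ by Lemma E.1. Then
$$L_{g\cap V}(\hat h)\le\alpha^\star L_{g\cap V}(h)+\varepsilon/3\qquad\text{for all }g\in\mathcal G,\ h\in\mathcal H.$$

*Inputs outside $V$.* Apply part 1 to fresh examples, with the groups $g\setminus V$, accuracy $\varepsilon/3$ and failure probability $\delta/4$. Call the resulting predictor $h'$. For each $x\notin V$, fix $\hat h(x)$ by an independent draw from $h'(x)$.

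The quantity $L_{g\setminus V}(\hat h)$ has mean $L_{g\setminus V}(h')$. It is a sum of independent terms with ranges $2\mathcal D(x)$, and $\sum_{x\notin V}\mathcal D(x)^2\le\zeta$. By Hoeffding's inequality, it exceeds its mean by more than $\varepsilon/3$ with probability at most
$$e^{-\varepsilon^2/(18\zeta)}=\frac{\delta}{4|\mathcal G|}.$$

A union bound over the failure events, followed by adding the bounds on $g\cap V$ and $g\setminus V$, completes the proof. $\blacksquare$

**Remark E.2 (Infinite label spaces).** Theorem 4.2 also holds when $Y$ is countably infinite, the sets of the target and of the hypotheses are finite, and the learner may predict $Y$ itself, with precision $0$ and recall $1$. The lower bound is unaffected, because additional labels do not help and predicting $Y$ costs $1>2\sqrt2-2$. Lemma E.1 is also unchanged.

For part 1, fix $x$ and let $A=h^*(x)$. Put $Y_x=\bigcup_{h\in\mathcal H}h(x)$, $N=|Y_x|$ and $k=\lceil1/\varepsilon\rceil$. Let $Z$ be a set of $k^3N$ artificial labels. Run Algorithm 1 with label space $Y_x\cup Z$ at $x$, replacing each observed label outside $Y_x$ by a uniform element of $Z$. The proof of Theorem 2.3 allows the label space to depend on $x$ and the true label distribution to be arbitrary.

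Let $A'$ consist of $A\cap Y_x$ and a uniformly random subset of $Z$ of size $|A\setminus Y_x|\wedge kN$. Then $\mathbb E\,U_{A'}$ is within total variation distance $1/k$ of the law of the modified label. Also $|\ell(A',C)-\ell(A,C)|\le1/k$ for all nonempty $C\subseteq Y_x$.

Convert a prediction $B'$ to $B=Y$ if $B'\subseteq Z$ or $|B'\cap Z|\ge k^2N$. In these cases $B'$ has expected precision at most $2/k$ against $A'$. Otherwise convert it to $B=B'\cap Y_x$, which loses at most $2/k$ in recall and $1/k^2$ in precision. In all cases $\ell(A,B)\le\mathbb E\,\ell(A',B')+3/k$. Applying (1) to $A'$ and averaging therefore gives part 1 with an additional error of $O(\varepsilon)$, which is removed by rescaling $\varepsilon$.
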